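\documentclass[twocolumn,prl,aps]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\ket}[1]{|{#1}\rangle}
\newcommand{\an}[1]{\langle{#1}\rangle}
\newcommand{\dd}{{\rm d}}
\newcommand{\erf}[1]{Eq.~(\ref{#1})}

\begin{document}

\title{A Short Proof of the Asymptotic Speed-Up in Rapid Measurement
by Permutation Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Combes, Wiseman and Jacobs found that feedback accelerates the continuous
measurement of a $d$-level system by a factor between $(d/2)^2$ and $(d-1)^2$.
We give an elementary proof in their setting: equally spaced eigenvalues, a
completely mixed initial state, instantaneous permutations, and the limit of
small infidelity. The proof shows that the factor is exactly $d(2d-1)/6$, both
for the mean log-infidelity and for the mean measurement time. The same argument
gives $n2^{n-1}/(2^n-1)$ for a register of $n$ qubits, and shows that no
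permutation protocol has a larger asymptotic speed-up.
\end{abstract}

\maketitle

A continuous measurement can be made to reach its result sooner if the
eigenstates of the measured observable are permuted while it is under way. This
was discovered by Combes, Wiseman and Jacobs~\cite{CWJ}, whose locally optimal
(LO) feedback gives a speed-up of order $d^2$ for a qudit and of order $n$ for
$n$ qubits. Open-loop permutations were later found to give the same
scalings~\cite{CWS,CDW}, and Tilloy~\cite{Til} computed exact speed-ups for two
protocols on a register, though not for the LO one. The existing analysis of LO
feedback~\cite{CWJ,CDW} has several separate parts. The rate without feedback is
taken from the long-time form of a linear quantum trajectory solution. The rate
with feedback is taken from a stochastic equation for the log-infidelity, valid
while the largest eigenvalue is nondegenerate, whose drift is then extremized
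over spectra. Finally, these rates are converted into mean measurement times by
an approximation supported by the qubit case~\cite{WR} and by simulations.

In this Letter we replace all of these parts by one estimate on a single
trajectory. We take the state that is most likely at the end of the run, and add
up its squared distance from each rival over the course of the run. The smallest
total determines the infidelity. Without feedback it belongs to a nearest
neighbor. LO feedback keeps the totals level, so the speed-up is the mean of
$1^2,2^2,\ldots,(d-1)^2$. For the model of Ref.~\cite{CWJ}, in the limit of small
infidelity at fixed $d$, this proves the bounds given there and identifies the
value between them. We use only It\^o's formula, the Cauchy--Schwarz inequality
and Doob's inequality.

The ingredients have precedents. Collapse rates were derived from logarithms of
population ratios in Refs.~\cite{BBB,BP}, using a change of measure that
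conditions on the eventual outcome; our choice of a winner in hindsight takes the
place of that step. The problem is essentially classical~\cite{Til}, and in
classical sequential testing the principle that the least well separated rival
sets the rate goes back to Chernoff~\cite{Che,NJ}. Cohen and Zhao~\cite{CZ}
analyzed a ranking policy for anomaly detection by first waiting for the leader
to settle, as we do. That rank-dependent drifts can hold a group of particles
together is familiar from the Atlas model~\cite{PP}, and from serving the longest
queue first.

The model of Ref.~\cite{CWJ} is the stochastic master equation (SME)
\begin{equation}\label{sme}
\dd\rho=-\gamma[X,[X,\rho]]\,\dd t
 +\sqrt{2\gamma}\,(X\rho+\rho X-2\bar x\rho)\,\dd W,
\end{equation}
where $W$ is a Wiener process, $\bar x={\rm Tr}[X\rho]$, and $\rho(0)=I/d$ with
$d\ge2$. The eigenvalues of $X$, which we call sites, are $0,1,\ldots,d-1$. We
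write $D=d-1$ for the greatest distance between two sites. The controller may
permute the eigenstates of $X$ instantaneously, so $\rho$ is always diagonal. We
give each initial eigenstate a label $i$ that travels with it under these
permutations, and let $x_i(t)$ be its site and $p_i(t)$ its population. In time
units for which $8\gamma=1$, the SME is then
\begin{equation}\label{pop}
\dd p_i=p_i\,(x_i-\bar x)\,\dd W,\qquad p_i(0)=1/d .
\end{equation}
A protocol is any non-anticipating, one-to-one assignment of labels to sites.
With no feedback the $x_i$ are constant. The LO protocol maintains
\emph{L-ordering}: the largest population is at site $0$, and the others, from
largest to smallest, are at $d-1,d-2,\ldots,1$. As in Ref.~\cite{CWJ}, we take a
solution of the closed-loop equation as given. Our argument applies to every
solution, however ties are resolved.

Progress is measured by the infidelity $\Delta=1-\max_ip_i$, and by the first
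time $T$ at which $\Delta$ falls to a target $\epsilon<1/2$. Angle brackets
denote averages over trajectories. The speed-up of a protocol is the factor by
which it reduces $\an{T}$ as $\epsilon\to0$, relative to no feedback.
Alternatively, it is the factor by which it increases the rate
$-\an{\ln\Delta(t)}/t$ as $t\to\infty$. The main result of Ref.~\cite{CWJ}, which
we prove for both definitions, is
\begin{equation}\label{goal}
(d/2)^2\le S_{\rm LO}\le(d-1)^2 .
\end{equation}

We begin with an estimate that holds for every protocol. By It\^o's formula, the
solution of \erf{pop} satisfies
\begin{equation}\label{sol}
p_i(t)=\frac1d\exp\Big[M_i(t)-\frac12\int_0^t(x_i-\bar x)^2\,\dd u\Big],
\end{equation}
where $M_i(t)=\int_0^t(x_i-\bar x)\,\dd W$. The noise will enter only through
\begin{equation}\label{noise}
R(t)=\max_i\max_{s\le t}|M_i(s)|,\quad \eta(t)=2R+D\sqrt{2Rt}.
\end{equation}
We will see that $\eta$ is on average at most of order $t^{3/4}$, so it may be
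thought of as a small error.

Fix a trajectory and a time $t$, and write $R$ and $\eta$ for their values at
$t$. Let the \emph{winner} $w$ be a label with the largest population at time
$t$, and call the other labels its rivals. The $M_i$ have already been defined
for all $i$, so this use of hindsight involves no anticipating stochastic
integral. Since $p_w(t)\ge1/d$, \erf{sol} gives
\begin{equation}\label{win}
\int_0^t(x_w-\bar x)^2\,\dd u\le2R .
\end{equation}
For each rival $j$ define the accumulated separation
\begin{equation}\label{sep}
A_j(s)=\frac12\int_0^s(x_j-x_w)^2\,\dd u ,
\end{equation}
which lies between $s/2$ and $D^2s/2$. Expanding the squares in \erf{sol}, we
find
\[
\ln\frac{p_w}{p_j}=A_j+M_w-M_j+\int_0^s(x_j-x_w)(x_w-\bar x)\,\dd u
\]
at any time $s\le t$. By the Cauchy--Schwarz inequality and \erf{win}, the last
integral has magnitude at most $D\sqrt{2Rt}$. Hence
\begin{equation}\label{key}
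\Big|\ln\frac{p_w(s)}{p_j(s)}-A_j(s)\Big|\le\eta\qquad(0\le s\le t).
\end{equation}
If $q$ is the largest rival population at time $t$, then $q\le\Delta(t)\le qd$,
while $1/d\le p_w(t)\le1$. So $-\ln\Delta(t)$ is within $\ln d$ of
$\ln[p_w(t)/q]$, and
\begin{equation}\label{min}
\big|\ln\Delta(t)+\min_jA_j(t)\big|\le\ln d+\eta .
\end{equation}
The task is thus to find the smallest $A_j$.

Without feedback the winner keeps a neighbor at distance one throughout, so
\begin{equation}\label{nfb}
\min_jA_j(t)=t/2 .
\end{equation}
For a general protocol, the mean squared distance from a site to the other $d-1$
sites is greatest, by convexity, at either end of the spectrum, where it equals
\begin{equation}\label{star}
S_*=\frac1{d-1}\sum_{x=1}^{d-1}x^2=\frac{d(2d-1)}6 .
\end{equation}
A minimum cannot exceed a mean, so every protocol has
\begin{equation}\label{upper}
\min_jA_j(t)\le S_*t/2 .
\end{equation}

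L-ordering nearly attains this bound, because of two consequences of \erf{key}.
The first is that \emph{the winner leads after time $2\eta$}. For $2\eta<s\le t$
we have $A_j(s)\ge s/2>\eta$, and so $p_w(s)>p_j(s)$ for every rival. At these
times the winner is at site $0$ and the rivals fill the other sites. The mean of
the $A_j(t)$ is therefore at least $S_*(t-2\eta)/2$. (This is trivially true if
$t\le2\eta$.)

The second is that \emph{the rivals stay level}: $A_j-A_k\le2D^2\eta$ on $[0,t]$
for any two of them. Consider a time $s$ at which $A_j-A_k>2D^2\eta$. Since
$A_j(s)\le D^2s/2$, we have $s>2\eta$, so the winner leads and $x_w=0$. Also
$\ln(p_k/p_j)\ge A_j-A_k-2\eta>0$, so L-ordering gives $x_k^2\ge x_j^2$. Thus
$A_j-A_k$ is an integral that starts at zero, and its integrand is nonpositive
whenever its value is above $2D^2\eta$. It can therefore never rise above that
level.

The smallest $A_j$ is thus within $2D^2\eta$ of the mean. As $S_*\le D^2$,
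L-ordering gives
\begin{equation}\label{lower}
\min_jA_j(t)\ge S_*t/2-3D^2\eta .
\end{equation}
Inserting Eqs.~(\ref{nfb}), (\ref{upper}) and (\ref{lower}) into \erf{min}, we
obtain
\begin{equation}\label{path}
\big|\ln\Delta(t)+St/2\big|\le\ln d+4D^2\eta(t),
\end{equation}
with $S=1$ for no feedback and $S=S_*$ for LO feedback. On almost every
trajectory this holds for all $t$ at once, so it may be evaluated at a random
time.

It remains to average. Doob's inequality and the It\^o isometry~\cite{RY} state
that
$\an{\max_{s\le\tau}(\int_0^sf\,\dd W)^2}\le4\an{\int_0^\tau f^2\,\dd u}$ for any
bounded non-anticipating $f$ and any stopping time $\tau$ of finite mean. Taking
$f=x_i-\bar x$ and summing over $i$ gives $\an{R(\tau)^2}\le4dD^2\an{\tau}$. By
the Cauchy--Schwarz inequality, $\an{R}\le\an{R^2}^{1/2}$ and
$\an{\sqrt{R\tau}}\le(\an{R}\an{\tau})^{1/2}$. Equations~(\ref{noise}) and
(\ref{path}) now yield
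\begin{equation}\label{mean}
\big|\an{\ln\Delta(\tau)}+S\an{\tau}/2\big|\le C\big(1+\an{\tau}^{3/4}\big),
\end{equation}
where $C$ depends only on $d$. Put $\ell=\ln(\epsilon^{-1})$. For
$\tau=\min(T,m)$ we have $-\ln\Delta(\tau)\le\ell$, so \erf{mean} gives
$\an{\tau}=O(\ell)$ uniformly in $m$. By monotone convergence $\an{T}$ is finite
and $O(\ell)$. We may therefore use \erf{mean} both at a fixed time $\tau=t$ and
at $\tau=T$, where $\ln\Delta=-\ell$ by continuity. With $\gamma$ restored, the
result is
\begin{align}
\an{\ln\Delta(t)}&=-4\gamma St+O\big((\gamma t)^{3/4}\big),\label{res1}\\
4\gamma S\an{T}&=\ell+O\big(\ell^{3/4}\big),\label{res2}
\end{align}
for $t\to\infty$ and $\epsilon\to0$ at fixed $d$. Comparing $S=S_*$ with $S=1$,
we conclude that under either definition
\begin{equation}\label{main}
S_{\rm LO}=d(2d-1)/6 .
\end{equation}
This is the mean square of $1,\ldots,d-1$. It is at least the square of their
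mean, $(d/2)^2$, and at most the square of their maximum, $(d-1)^2$. The proof of
\erf{goal} is complete.

Because Eqs.~(\ref{min}) and (\ref{upper}) hold for every protocol, so does the
one-sided bound
$-\an{\ln\Delta(\tau)}\le S_*\an{\tau}/2+C(1+\an{\tau}^{3/4})$. Taking $\tau=t$,
or $\tau=T$ when $\an{T}$ is finite, shows that no permutation protocol has an
asymptotic speed-up above $S_*$. The global optimality suggested in
Ref.~\cite{CWJ} thus holds to leading order for $\an{\ln\Delta}$ and $\an{T}$. We
make no claim about optimality at finite $\epsilon$, or about the average
impurity, which was studied there only numerically.

Equation~(\ref{main}) can be compared with the simulations of Ref.~\cite{CWJ}.
For $d=3,4,5$ it gives $2.50$, $4.67$ and $7.50$, while the fit
$0.45d^2-0.9d+1$ reported there gives $2.35$, $4.60$ and $7.75$. The two are
close at these sizes, although the true coefficient of $d^2$ is $1/3$.

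The simulations also indicated that little is lost if the state is reordered only
periodically. Asymptotically, nothing is lost. Suppose that L-ordering is imposed
at times $0,h,2h,\ldots$, in which case the solution of \erf{pop} can be built
one interval at a time. The arrangement at time $s$ is then set by the
populations at some $s'\in[s-h,s]$. Since $|A_j(s)-A_j(s')|\le D^2h/2$, \erf{key}
holds with these earlier populations if $\eta$ is replaced by $\eta+D^2h/2$. With
that replacement the proof of \erf{lower} is unchanged. Hence
Eqs.~(\ref{res1})--(\ref{main}) hold for every fixed period, with error constants
that also depend on $h$.

A register of $n$ independently monitored qubits needs no new calculation. Its
SME~\cite{CWJ} is a sum of $n$ terms of the form in \erf{sme}, one for each
$\sigma_z^{(r)}$, with strength $\kappa$ and independent noises $W_r$. The initial
state is $I/2^n$. Writing the eigenvalue of $\sigma_z^{(r)}$ as $1-2x^{(r)}$, we
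recover \erf{pop} with $\gamma=4\kappa$, $d=2^n$, sites $x_i\in\{0,1\}^n$, and
$W=-(W_1,\ldots,W_n)$. Products of vectors are now scalar products, squared
distance is Hamming distance, and $D=\sqrt n$. The LO protocol is
\emph{H-ordering}, which puts the largest population at $\ket{00\ldots0}$ and the
others, from largest to smallest, at nonincreasing Hamming distances from it.

Our proof used three facts about the sites and the feedback. First, distinct
sites are between $1$ and $D$ apart, and each has a neighbor at distance $1$.
Second, the mean squared distance from a site to the others takes its greatest
value, $S_*$, at site $0$. Third, the leader is placed at $0$, and of two other
populations the larger is never nearer to $0$. All three hold for the register.
Each bit of a given string differs from that of $2^{n-1}$ of the other $2^n-1$
strings, so Eqs.~(\ref{res1}) and (\ref{res2}) hold with $4\gamma=16\kappa$ and
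\begin{equation}\label{reg}
S_{\rm LO}=S_*=n\,\frac{2^{n-1}}{2^n-1}.
\end{equation}
The fraction is at most one, and hence at least its own square. This gives
\begin{equation}
\frac{n\,2^{2n}}{4(2^n-1)^2}\le S_{\rm LO}\le n ,
\end{equation}
which are the register bounds of Ref.~\cite{CWJ}. The statements on optimality
and periodic feedback carry over as well. The value in \erf{reg} coincides with
the one found for random open-loop permutations, as an upper bound in
Ref.~\cite{CDW} and exactly in Ref.~\cite{Til}. It is at most $2n/3$ for $n\ge2$,
so the numerical extrapolation $0.718n$ of Ref.~\cite{CWJ} overestimates the
limit $\epsilon\to0$.

To conclude, under permutation control the log-infidelity is determined, to
leading order, by the smallest accumulated squared distance between the winner
and a rival. Without feedback this grows with the squared distance to the nearest
site, and with LO feedback it grows with the mean squared distance to all other
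sites. The ratio of the two is the asymptotic speed-up, for the qudit and the
register alike.

\begin{thebibliography}{99}
\bibitem{CWJ}
J. Combes, H. M. Wiseman and K. Jacobs, Phys. Rev. Lett. {\bf 100}, 160503
(2008); arXiv:0712.3620.
\bibitem{CWS}
J. Combes, H. M. Wiseman and A. J. Scott, Phys. Rev. A {\bf 81}, 020301(R)
(2010).
\bibitem{CDW}
J. Combes, A. Denney and H. M. Wiseman, arXiv:1410.8203.
\bibitem{Til}
A. Tilloy, arXiv:1511.06555.
\bibitem{WR}
H. M. Wiseman and J. F. Ralph, New J. Phys. {\bf 8}, 90 (2006).
\bibitem{BBB}
M. Bauer, T. Benoist and D. Bernard, arXiv:1206.6045.
\bibitem{BP}
T. Benoist and C. Pellegrini, arXiv:1306.1430.
\bibitem{Che}
H. Chernoff, Ann. Math. Statist. {\bf 30}, 755 (1959).
\bibitem{NJ}
M. Naghshvar and T. Javidi, Ann. Statist. {\bf 41}, 2703 (2013).
\bibitem{CZ}
K. Cohen and Q. Zhao, arXiv:1403.1023.
\bibitem{PP}
S. Pal and J. Pitman, arXiv:0704.0957.
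\bibitem{RY}
D. Revuz and M. Yor, {\em Continuous Martingales and Brownian Motion}, 3rd ed.
(Springer, Berlin, 1999), Chaps. II and IV.
\end{thebibliography}

\end{document}
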